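\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\thML}{\widehat{\theta}_{\mathsf{ML}}}
\DeclareMathOperator{\Tr}{Tr}

\title{Inference from Partial Rankings:\\ An Elementary Proof of the Maximum Likelihood Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hajek, Oh and Xu bounded the error of the maximum likelihood estimator in the Plackett-Luce model in terms of the spectral gap of a comparison graph. Their proof applies a vector martingale inequality to the gradient of the log likelihood and a matrix concentration inequality to its Hessian. This paper gives a short, self-contained proof that needs neither. We compare two elementary estimates of one integral of the square root of the likelihood ratio. The argument treats pairwise comparisons and longer rankings together and recovers the original theorem with its constants. It also removes the assumption on the largest eigenvalue and the correction term in the denominator. On expanders it gives the minimax rate without a logarithmic factor.
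\end{abstract}

\section{Introduction}

Many users each rank a few items from a large collection, and we wish to estimate how strongly the population prefers each item. The accuracy that can be reached depends on the number of rankings and on how well the ranked subsets connect the items. For the Plackett-Luce (PL) model, the main theorem of Hajek, Oh and Xu \cite[Theorem 3]{HOX} quantifies this dependence for the maximum likelihood (ML) estimator. Together with their lower bound, it shows that ML estimation with randomly assigned items is minimax-optimal up to a logarithmic factor.

The difficult part of their proof concerns rankings of more than two items. The curvature of the log likelihood is then random, and for some outcomes it is small. For instance, when all preferences are equal, a ranking of $k$ items contributes curvature only $(k-1)/k^2$ in the coordinate of its winner. One is therefore led to study the spectrum of a random Hessian. Our goal is to prove the theorem without any lower bound on that Hessian, and without any bound on the gradient.

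\paragraph*{Notation.}
We write $[n]=\{1,\dots,n\}$, $\ones$ for the all-ones vector, $\|\cdot\|_2$ for the Euclidean norm and $\log$ for the natural logarithm. As in \cite{HOX}, ``with high probability'' means with probability at least $1-c_1n^{-c_2}$ for some constants $c_1,c_2>0$.

\subsection{Problem setup}

The setting is that of \cite{HOX}. There are $n\ge2$ items and $m$ users. User $j$ ranks a set $S_j\subseteq[n]$ of size $k_j\ge2$, and $k=\frac1m\sum_jk_j$ is the average size. The sizes may differ and may grow with $n$. The sets are regarded as fixed; if they are random, we condition on them.

\begin{definition}[PL model]\label{def:PL}
Let $\theta\in\R^n$. For $j\in[m]$ and $i\in S_j$, let $X_{ji}$ be independent exponential variables with rates $e^{\theta_i}$. User $j$ reports the list $\sigma_j(1),\dots,\sigma_j(k_j)$ of the items of $S_j$ in increasing order of $X_{ji}$. The law of $\sigma=(\sigma_1,\dots,\sigma_m)$ is denoted by $\Prob_\theta$.
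\end{definition}

We observe $\sigma\sim\Prob_{\theta^*}$, where the unknown preference vector $\theta^*$ lies in
\[
\Theta_b=\{\theta\in[-b,b]^n:\ \ones^\top\theta=0\}.
\]
The symbol $\E$ denotes expectation under $\Prob_{\theta^*}$ unless stated otherwise.

\begin{definition}[Comparison graph]
The graph $G$ has vertex set $[n]$, and user $j$ adds weight $1/(k_j-1)$ to every pair of items in $S_j$. Its Laplacian $L$ is thus given by
\begin{equation}\label{eq:L}
x^\top Lx=\sum_{j=1}^m\frac1{k_j-1}\sum_{\{i,i'\}\subseteq S_j}(x_i-x_{i'})^2,\qquad x\in\R^n.
\end{equation}
\end{definition}

Let $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$. We assume that $G$ is connected, since otherwise $\lambda_2=0$ and there is no bound to prove. Every item is then ranked at least once, so $mk\ge n$. Since $\Tr L=mk$, the ratio of the average nonzero eigenvalue to the smallest one is
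\[
\rho=\frac{mk}{(n-1)\lambda_2}\ge1.
\]

\paragraph*{Summary of main results.}
Theorem~\ref{thm:main} bounds an exponential moment of the squared error of the ML estimator, for every connected comparison graph. By Markov's inequality, it implies both cases of \cite[Theorem 3]{HOX}. Its proof uses no outside result beyond calculus and the Cauchy-Schwarz, Jensen and Markov inequalities. Corollary~\ref{cor:random} applies it to random assignments. We do not revisit the lower bounds or the rank-breaking estimators of \cite{HOX}.

\subsection{Related Work}

The proof in \cite{HOX}, which builds on Negahban, Oh and Shah \cite{NOS}, bounds the error by the norm of the gradient divided by the second eigenvalue of the negative Hessian. Later work on the $\ell_2$ error keeps this outline. Shah et al.\ \cite{Shah} use it for pairwise comparisons and top choices, and Khetan and Oh \cite{KO} for generalized rank breaking. Vojnovi\'c and Yun \cite{VY} carry it out for Thurstone choice models with a vector Azuma inequality and the matrix Chernoff bound. Seshadri, Ragain and Ugander \cite{SRU} remove the logarithmic factor for full rankings, using an inequality of Hanson-Wright type and an eigenvalue bound for a random Laplacian. Entrywise errors are studied in \cite{HX} for rankings of bounded length and in \cite{HLX,YM} for pairs. Goswami \cite{Gos} compares the Fisher information of a ranking with that of pairwise comparisons, without deriving finite-sample rates.

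Our proof draws on a different tradition. Controlling a likelihood ratio through the Hellinger affinity is classical \cite{IH}. Summing the square root of the likelihood ratio over the parameters is the method of Barron and Cover \cite{BC}, and Zhang \cite{Zhang} gives an integrated form for randomized estimators. The closest argument is that of Brinda and Klusowski \cite[Corollaries II.5--II.8]{BK}. They assume a Gaussian-shaped bound on the affinity and spend half of its exponent to control a sum over a grid, as we do for an integral. Passing to continuous parameters by a mean-zero random perturbation is also a known device \cite{BHLL,CB}. Finally, breaking a ranking into disjoint, and hence independent, pairs is due to \cite{HOX}, where it defines a separate estimator.

The contribution here is to combine these ideas. Discarding data can only increase the affinity, so the independent pairs control the estimator that uses the \emph{unbroken} rankings. We are not aware of an earlier analysis of this estimator along these lines.

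\section{Main results}

\subsection{ML upper bound}

By the memoryless property of the exponential distribution, the log likelihood is
\begin{equation}\label{eq:lik}
\calL(\theta)=\log\Prob_\theta[\sigma]
=\sum_{j=1}^m\sum_{\ell=1}^{k_j-1}\Big[\theta_{\sigma_j(\ell)}-\log\sum_{r=\ell}^{k_j}e^{\theta_{\sigma_j(r)}}\Big],
\qquad\theta\in\R^n.
\end{equation}
Let $\thML$ be a maximizer of $\calL$ over $\Theta_b$.

\begin{theorem}\label{thm:main}
For every connected comparison graph and every $\theta^*\in\Theta_b$,
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac{\lambda_2}{128e^{2b}}\,\|\thML-\theta^*\|_2^2\Big)\le\big(22e^b\sqrt\rho\,\big)^n.
\end{equation}
Consequently, with probability at least $1-n(22/n)^n$,
\begin{equation}\label{eq:whp}
\|\thML-\theta^*\|_2\le\frac{8e^{2b}\sqrt{2mk\log n}}{\lambda_2}.
\end{equation}
\end{theorem}

Theorem 3 of \cite{HOX} assumes, when $k>2$, that $\lambda_n\ge C\log n$ for a large constant $C$. It states that with high probability
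\begin{equation}\label{eq:HOX}
\|\thML-\theta^*\|_2\le
\begin{cases}
\dfrac{4(1+e^{2b})^2\sqrt{m\log n}}{\lambda_2}&\text{if }k=2,\\[3mm]
\dfrac{8e^{4b}\sqrt{2mk\log n}}{\lambda_2-16e^{2b}\sqrt{\lambda_n\log n}}&\text{if }k>2,
\end{cases}
\end{equation}
where the last denominator is understood to be positive. Both cases follow from \eqref{eq:whp}. For $k=2$, use $16e^{2b}\le4(1+e^{2b})^2$. For $k>2$, the numerator in \eqref{eq:whp} is no larger than in \eqref{eq:HOX}, and the denominator is larger. Our failure probability is at most $22(22/n)^{n-1}\le484/n$ for $n\ge22$, and trivially at most $484/n$ for smaller $n$. Hence \eqref{eq:HOX} holds with high probability, with absolute constants $c_1,c_2$.

Applying Jensen's inequality to \eqref{eq:mgf} also bounds the mean squared error:
\begin{equation}\label{eq:mse}
\E\|\thML-\theta^*\|_2^2\le128e^{2b}\,\frac n{\lambda_2}\,\log\big(22e^b\sqrt\rho\,\big).
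\end{equation}
For fixed $b$ this is $O(n^2/(mk))$ whenever $\rho$ is bounded, as it is for expanders and for typical random assignments.

\begin{corollary}\label{cor:random}
Let the sets $S_j$ be independent, with $S_j$ uniform among the subsets of size $k_j$, and let $mk\ge32n\log n$. With probability at least $1-1/n$, the assignment satisfies $\lambda_2\ge mk/(2(n-1))$. For every such assignment, the right side of \eqref{eq:whp} is at most $16e^{2b}\sqrt{2n^2\log n/(mk)}$, and
\[
\sup_{\theta^*\in\Theta_b}\E\|\thML-\theta^*\|_2^2\le256(b+4)e^{2b}\,\frac{n^2}{mk}.
\]
\end{corollary}

On any connected graph, the oracle bound \cite[Theorem 1]{HOX} shows that the minimax mean squared error is at least $(2+\pi^2/b^2)^{-1}(n-1)^2/(mk)$. For fixed $b>0$, the last display is therefore optimal up to a constant factor.

\paragraph*{Comparison to previous work}
The proof of \eqref{eq:HOX} in \cite{HOX} writes the gradient as a vector martingale and invokes Hayes's inequality \cite{Hayes}. For $k>2$ it then bounds the negative Hessian below by a random Laplacian, estimates the mean and the matrix variance of that Laplacian, and invokes the matrix Bernstein inequality \cite{Tropp}. Using the matrix Chernoff bound, as in \cite{VY}, would save the variance computation. It would still leave the random Laplacian and two concentration theorems. The proof below has none of these steps. Its only probability calculation concerns a single comparison of two items.

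The conclusion is also stronger. For $k>2$, the bound \eqref{eq:HOX} has content only if $\lambda_2^2>256e^{4b}\lambda_n\log n$, while Theorem~\ref{thm:main} needs only $\lambda_2>0$. For full rankings we have $\rho=1$, so \eqref{eq:mse} gives the rate $n/m$ of \cite[Theorem 2]{SRU} without the requirement made there that $m$ be at least of order $\log n$.

\section{Proofs}

Throughout this section, let
\[
\alpha=\frac1{64e^{2b}},\qquad\gamma=\frac{\alpha\lambda_2}2,\qquad
K=\big[-b-\tfrac12,\ b+\tfrac12\big]^n,\qquad\Delta=\thML-\theta^*.
\]
The box $K$ leaves room for a small cube around $\thML$. Its points need not sum to zero.

\subsection{Proof of Theorem~\ref{thm:main}}

We need two lemmas. The first says that a fixed parameter far from $\theta^*$ is unlikely to have a large likelihood.

\begin{lemma}\label{lem:affinity}
For every $\theta\in K$, with $x=\theta-\theta^*$,
\[
\E\,e^{(\calL(\theta)-\calL(\theta^*))/2}\le e^{-\alpha x^\top Lx}.
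\]
\end{lemma}

\begin{proof}
The left side is the affinity $A=\sum_\sigma\sqrt{\Prob_\theta[\sigma]\,\Prob_{\theta^*}[\sigma]}$. For each $j$, fix a set $M_j$ of $\lfloor k_j/2\rfloor$ disjoint pairs in $S_j$. Let $Y=Y(\sigma)$ record, for every $j$ and every pair in $M_j$, which of the two items user $j$ ranks higher. The Cauchy-Schwarz inequality on each set $\{\sigma:Y(\sigma)=y\}$ gives
\[
A\le\sum_y\sqrt{\Prob_\theta[Y=y]\,\Prob_{\theta^*}[Y=y]}.
\]
The entries of $Y$ depend on disjoint sets of the variables $X_{ji}$ in Definition~\ref{def:PL}, so they are independent under both laws. The sum is therefore a product with one factor for each pair.

Consider a pair $\{i,i'\}\in M_j$, and put $t=\theta_i-\theta_{i'}$ and $t^*=\theta^*_i-\theta^*_{i'}$. Under $\Prob_\theta$, item $i$ wins with probability $e^t/(1+e^t)$. With $\psi(z)=\log(1+e^z)$, the logarithm of the factor for this pair is thus
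\begin{equation}\label{eq:pair}
\log\frac{1+e^{(t+t^*)/2}}{\sqrt{(1+e^t)(1+e^{t^*})}}
=\psi\Big(\frac{t+t^*}2\Big)-\frac{\psi(t)+\psi(t^*)}2.
\end{equation}
Both $t$ and $t^*$ lie in $[-2b-1,2b+1]$. On that interval,
\[
\psi''(z)=\frac1{2+e^z+e^{-z}}\ge\frac{e^{-2b}}{2+e+e^{-1}}\ge\frac3{16}e^{-2b}=12\alpha.
\]
So $\psi(z)-6\alpha z^2$ is convex there, and \eqref{eq:pair} is at most $-\frac32\alpha(t-t^*)^2$. Summing over the pairs,
\[
\log A\le-\frac{3\alpha}2\sum_{j=1}^m\sum_{\{i,i'\}\in M_j}(x_i-x_{i'})^2.
\]
This holds for every choice of $M_1,\dots,M_m$, so we may average over uniformly random choices. By symmetry, a given pair in $S_j$ belongs to $M_j$ with probability $\lfloor k_j/2\rfloor/\binom{k_j}2$. Since $\lfloor k_j/2\rfloor\ge k_j/3$, this is at least $\frac2{3(k_j-1)}$. By \eqref{eq:L}, $\log A\le-\alpha x^\top Lx$.
\end{proof}

The second lemma is deterministic. It says that a large likelihood at one point persists, on average, over a cube around that point.

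\begin{lemma}\label{lem:cube}
Let $U$ be uniform on $[-h,h]^n$, and let $\E_U$ denote the average over $U$ alone. For every $\sigma$ and every $\theta\in\R^n$,
\[
\E_U\,\calL(\theta+U)\ge\calL(\theta)-mkh^2/2.
\]
\end{lemma}

\begin{proof}
Fix $u\in[-h,h]^n$. For a nonempty set $S\subseteq[n]$, the second derivative of $t\mapsto\log\sum_{i\in S}e^{\theta_i+tu_i}$ is the variance of $u_i$ when $i\in S$ is drawn with probability proportional to $e^{\theta_i+tu_i}$. It is therefore at most $h^2$. The sum \eqref{eq:lik} contains fewer than $mk$ such terms, so Taylor's formula gives
\[
\calL(\theta+u)\ge\calL(\theta)+u^\top\nabla\calL(\theta)-mkh^2/2.
\]
The linear term averages to zero over the cube.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q(x)=\alpha x^\top Lx-\gamma\|x\|_2^2$, and consider the random variable
\[
Z=\int_K\exp\Big(\frac{\calL(\theta)-\calL(\theta^*)}2+q(\theta-\theta^*)\Big)\,d\theta.
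\]
The expectation over $\sigma$ is a finite sum, so we may take it inside the integral. Lemma~\ref{lem:affinity} gives
\begin{equation}\label{eq:upper}
\E Z\le\int_{\R^n}e^{-\gamma\|x\|_2^2}\,dx=(\pi/\gamma)^{n/2}.
\end{equation}

To bound $Z$ from below, fix $\sigma$, let $h=\frac12\sqrt{(n-1)/(mk)}$, and let $U$ be uniform on $[-h,h]^n$. Since $\calL(\thML)\ge\calL(\theta^*)$, Lemma~\ref{lem:cube} yields
\[
\E_U\,\frac{\calL(\thML+U)-\calL(\theta^*)}2\ge-\frac{mkh^2}4\ge-\frac n{16}.
\]
Since $U$ has mean zero and covariance $(h^2/3)I$,
\[
\E_U\,q(\Delta+U)=q(\Delta)+\frac{h^2}3\,(\alpha\Tr L-\gamma n)\ge\gamma\|\Delta\|_2^2.
\]
The last inequality uses two facts. First, $\Delta\perp\ones$, so $q(\Delta)\ge(\alpha\lambda_2-\gamma)\|\Delta\|_2^2=\gamma\|\Delta\|_2^2$. Second, $\alpha\Tr L\ge\alpha(n-1)\lambda_2\ge\gamma n$.

As $h\le\frac12$, the cube $\thML+[-h,h]^n$ lies in $K$. Restricting the integral to this cube and applying Jensen's inequality, we obtain
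\begin{equation}\label{eq:lower}
Z\ge(2h)^n\exp\big(\gamma\|\Delta\|_2^2-n/16\big).
\end{equation}
Since $4h^2=1/(\rho\lambda_2)$, the bounds \eqref{eq:upper} and \eqref{eq:lower} combine to give
\[
\E\,e^{\gamma\|\Delta\|_2^2}\le\Big(\frac{\pi e^{1/8}}{4h^2\gamma}\Big)^{n/2}
=\big(128\pi e^{1/8}\,e^{2b}\rho\big)^{n/2}.
\]
This proves \eqref{eq:mgf}, because $128\pi e^{1/8}<456<22^2$.

For \eqref{eq:whp} we may assume $n\ge3$, since the claim is empty for $n=2$. Let $R$ be the right side of \eqref{eq:whp} and let $s=e^{2b}\rho\ge1$, so that $\gamma R^2=s(n-1)\log n$. From $s\le e^{s-1}\le n^{s-1}$ and $n/2\le n-1$ we get $s^{n/2}\le n^{(s-1)(n-1)}$. Markov's inequality now gives
\[
\Prob_{\theta^*}\big[\|\Delta\|_2>R\big]\le22^n\,s^{n/2}\,n^{-s(n-1)}\le22^n\,n^{-(n-1)}=n(22/n)^n.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:random}}

It remains to bound the spectral gap of a random assignment. This is a standard step that does not involve the rankings, and we proceed much as in \cite{HOX}. We use the following form of the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}. Let $W_1,\dots,W_m$ be independent positive semi-definite $d\times d$ random matrices with spectral norm at most $B$, whose sum has expectation $\mu I$. Then the smallest eigenvalue of the sum is at most $\mu/2$ with probability at most $d\,e^{-\mu/(8B)}$.

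Write $L=\sum_jL_j$ according to \eqref{eq:L}. Each $L_j$ annihilates $\ones$, has trace $k_j$, and has spectral norm $k_j/(k_j-1)\le2$. Its mean is invariant under permutations of the items, so it acts on $\ones^\perp$ as multiplication by $k_j/(n-1)$. Apply the Chernoff bound on $\ones^\perp$ with $d=n-1$, $B=2$ and $\mu=mk/(n-1)\ge32\log n$. It shows that $\lambda_2\ge mk/(2(n-1))$ except with probability at most $n\cdot n^{-2}=1/n$.

For such an assignment, $\rho\le2$ and $1/\lambda_2\le2n/(mk)$. Substituting these into \eqref{eq:whp} and \eqref{eq:mse}, and using $\log(22\sqrt2)<4$, completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{BC} A.~R. Barron and T.~M. Cover, ``Minimum complexity density estimation,'' \emph{IEEE Trans. Inform. Theory}, vol.~37, 1991.

\bibitem{BHLL} A.~R. Barron, C.~Huang, J.~Q. Li, and X.~Luo, ``The MDL principle, penalized likelihoods, and statistical risk,'' in \emph{Festschrift in Honor of Jorma Rissanen}, 2008.

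\bibitem{BK} W.~D. Brinda and J.~M. Klusowski, ``Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties,'' \emph{IEEE Trans. Inform. Theory}, vol.~64, 2018. arXiv:1712.10087.

\bibitem{CB} S.~Chatterjee and A.~R. Barron, ``Information theoretic validity of penalized likelihood,'' in \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2014.

\bibitem{Gos} A.~Goswami, ``Beyond group size: The spectral geometry of Plackett-Luce supervision,'' arXiv:2611.38105, 2026.

\bibitem{HOX} B.~Hajek, S.~Oh, and J.~Xu, ``Minimax-optimal inference from partial rankings,'' in \emph{Advances in Neural Information Processing Systems}, 2014. arXiv:1406.5638.

\bibitem{HLX} R.~Han, Y.~Luo, and Y.~Xu, ``Bradley-Terry model under general comparison graphs,'' arXiv:2610.06237, 2026.

\bibitem{HX} R.~Han and Y.~Xu, ``A unified analysis of likelihood-based estimators in the Plackett-Luce model,'' arXiv:2306.02821, 2023.

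\bibitem{Hayes} T.~P. Hayes, ``A large-deviation inequality for vector-valued martingales,'' manuscript, 2005.

\bibitem{IH} I.~A. Ibragimov and R.~Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem{KO} A.~Khetan and S.~Oh, ``Computational and statistical tradeoffs in learning to rank,'' arXiv:1608.06203, 2016.

\bibitem{NOS} S.~Negahban, S.~Oh, and D.~Shah, ``Rank Centrality: Ranking from pairwise comparisons,'' \emph{Operations Research}, vol.~65, 2017.

\bibitem{SRU} A.~Seshadri, S.~Ragain, and J.~Ugander, ``Learning rich rankings,'' in \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2312.15081.

\bibitem{Shah} N.~B. Shah, S.~Balakrishnan, J.~Bradley, A.~Parekh, K.~Ramchandran, and M.~J. Wainwright, ``Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016. arXiv:1505.01462.

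\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.

\bibitem{VY} M.~Vojnovi\'c and S.-Y. Yun, ``Parameter estimation for Thurstone choice models,'' arXiv:1705.00136, 2017.

\bibitem{YM} Y.~Yang and C.~Ma, ``Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs,'' arXiv:2610.09030, 2026.

\bibitem{Zhang} T.~Zhang, ``From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation,'' \emph{Ann. Statist.}, vol.~34, 2006.

\end{thebibliography}
\end{document}
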